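# Panels, Incentives, and Peer Review: Strategyproof Learning at the Minimax Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Noothigattu, Shah and Procaccia proposed to correct inconsistent peer reviews by learning the community's monotonic mapping from criteria scores to recommendations. Their $L(1,1)$ method is strategyproof when everyone reviews every paper and all agree on the criteria scores. Outside that setting it can be manipulated. We introduce *panel aggregation*, which agrees with their method in that setting and remains strategyproof for every assignment and all criteria scores. No reviewer can pull the learned mapping closer to any one of her true reviews, even by fabricating both her recommendations and her criteria scores. We also determine what this guarantee costs. With at most $k$ reviews per reviewer, the loss is at most $2k$ times the optimum, and every strategyproof method loses a factor of order $k$ in the worst case. Statistically, the cost is at most polylogarithmic. From $N$ reviews by $n$ reviewers on $d\ge2$ criteria, the method learns the community's mapping at rate $\widetilde O(N^{-1/d}+n^{-1/2})$. Up to logarithmic factors, this is optimal even among manipulable methods.

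## 1 Introduction

Two reviewers may agree on how novel, how sound and how clear a paper is, and still disagree on whether to accept it. Lee (2015) calls this phenomenon *commensuration bias*. Noothigattu, Shah and Procaccia (2021), henceforth NSP, suggested fitting one monotonic mapping from criteria scores to recommendations and applying it to all reviews. They showed that among the $L(p,q)$ losses, only the sum of absolute errors, $L(1,1)$, yields a method satisfying consensus, efficiency and strategyproofness. Their approach has since been used by conferences, including AAAI 2022.

Their theorem assumes that every reviewer reads every paper and that criteria scores are objective. In that case the method just takes a median for each paper. In an actual conference, each reviewer reveals her mapping at a few points of her own, and the monotonicity constraint carries information between these points. This makes learning possible. It also lets a reviewer lie in one review to change the fit at another.

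Here is an example with one criterion. The first reviewer's (score, recommendation) pairs are $(1,0),(2,1),(2,1)$, and the second reviewer's are $(3,0),(3,0)$. With the tie-breaking of NSP, the fitted values are all $0$. If the first reviewer changes all three recommendations to $1/2$, the fitted values become $1/2$. Her Euclidean error falls from $\sqrt2$ to $\sqrt3/2$.

Barceló et al. (2022) showed that, without objective criteria scores, the paper scores obtained from $L(p,q)$ aggregation are manipulable for all finite $p$ and $q$. They asked whether the framework could be repaired. NSP themselves asked whether, and from how many reviews, the community's mapping can be recovered when each reviewer holds a noisy version of it. Taken together, these raise the question that we study:

> Can a strategyproof method learn the community's mapping from reviewers who each see only a few papers?

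Earlier work treats incentives and learning rates in settings that do not cover this question. Dekel et al. (2010) proved that minimizing absolute loss is strategyproof when each agent labels *one* public point; Chen et al. (2018) and Huang et al. (2026) develop that model for linear regression. For agents with several points, Dekel et al. obtained positive results for constant functions and homogeneous linear functions of one variable, while Meir et al. (2012) proved strong lower bounds for general classes of classifiers. On the statistical side, Han et al. (2019) and Deng and Zhang (2020) established the rate $N^{-1/d}$ for isotonic regression, and Kitch and Shah (2026) gave guarantees for learning evaluators' mappings. These analyses take reports to be honest and errors to be independent across observations.

We answer the question affirmatively. Our method lets the reviewers who have a review near a given point vote on its value with *all* their weight. Everyone else contributes through the $L(1,1)$ loss. An honest reviewer then already has as much influence at her own points as any lie could give her. To combine these local votes into one monotonic function, we use the max–min over boxes introduced for a different purpose by Fokianos et al. (2020) and studied by Deng and Zhang (2020). The result is deterministic and has no tuning parameters. Its worst-case loss is optimal among deterministic strategyproof methods up to a factor of two, and its statistical rate is optimal among all methods up to logarithmic factors.

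## 2 Our Framework

There are $n$ reviewers. Reviewer $i$ is assigned a set $P(i)$ of $k_i\ge1$ papers. Put $k=\max_i k_i$ and $N=\sum_i k_i$. Her review of paper $a$ consists of criteria scores $x_{ia}\in\mathbb R^d$ and a recommendation $y_{ia}\in[0,1]$. A *profile* is a list of all $N$ reviews. We say that a review lies in a set if its criteria vector does.

Order $\mathbb R^d$ coordinatewise, and let $\mathcal F$ be the set of monotonic functions $\mathbb R^d\to[0,1]$. As in NSP, the *true* reviews of reviewer $i$ satisfy $y_{ia}=g_i(x_{ia})$ for some $g_i\in\mathcal F$. Reported reviews may be arbitrary. An aggregation method maps each profile to a function $\widehat f\in\mathcal F$. A true profile is *complete and objective* if everyone reviews every paper and $x_{ia}=x_a$ does not depend on $i$.

### 2.1 Loss and Risk

We measure accuracy in two ways. The first is the $L(1,1)$ loss
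$$\operatorname{Loss}(f)=\sum_i\sum_{a\in P(i)}|y_{ia}-f(x_{ia})|.$$
A method is *$\alpha$-approximate* if $\operatorname{Loss}(\widehat f)\le\alpha\min_{f\in\mathcal F}\operatorname{Loss}(f)$ on every true profile.

The second formalizes the statistical question of NSP. Fix $d\ge2$ and $\kappa\ge1$, and let $N\ge3$. The *population model* makes three assumptions.

- The assignment is fixed. Each paper has at most $\kappa$ reviewers, and $k_i\ge k/\kappa$ for all $i$.
- We have $x_{ia}=\phi(z_{ia})$, where $z_{ia}\in[0,1]^d$ has a density between $1/\kappa$ and $\kappa$, and $\phi$ applies a nondecreasing function to each coordinate. The collections $(z_{ia})_i$ are independent across papers $a$.
- The mappings $g_1,\dots,g_n$ are independent copies of a (jointly measurable) random function $g\in\mathcal F$, and are independent of the $z_{ia}$.

The map $\phi$ may be the identity, or it may round to a discrete scale. Scores of the same paper may be arbitrarily dependent. The distribution of $g$ is unrestricted, so the deviations of one reviewer from the community are in general correlated.

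The *community's mapping* $f^\star(x)$ is the left median of $g(x)$. It is monotonic, and it is the population version of what the axioms of NSP select under complete information. Define
$$e(y,x)=\mathbb E|g(x)-y|-\mathbb E|g(x)-f^\star(x)|,\qquad
\operatorname{Risk}(f)=\int_{[0,1]^d}e\big(f(\phi(z)),\phi(z)\big)\,dz .$$
The *in-sample risk* is $N^{-1}\sum_{i,a}e(f(x_{ia}),x_{ia})$.

### 2.2 Axiomatic Properties

NSP state their axioms for complete and objective profiles. We keep efficiency as it is and strengthen the other two. Say that reviews $(x,y)$ and $(x',y')$ *conflict* with each other if $x\le x'$ and $y>y'$.

**Axiom 1 (Consensus).** On every profile, if a review $(x,y)$ conflicts with no review, then $\widehat f(x)=y$.

On a complete and objective profile, the reviews of a unanimously rated paper have no conflicts, because each $g_i$ is monotonic. Thus Axiom 1 implies the original axiom.

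**Axiom 2 (Efficiency).** On a complete and objective profile, if the sorted recommendations of paper $a$ are coordinatewise at least those of paper $b$, then $\widehat f(x_a)\ge\widehat f(x_b)$.

**Axiom 3 (Strategyproofness).** Fix a reviewer $i$ and arbitrary reports of the others. Let $\widehat f$ be the output when $i$ submits her true reviews. Let $\widehat f'$ be the output when she submits any $k_i$ pairs in $\mathbb R^d\times[0,1]$. Then each of her true reviews $(x,y)$ satisfies
$$|\widehat f(x)-y|\le|\widehat f'(x)-y|.$$

Since this holds review by review, it implies the corresponding inequality for every $L_\ell$ norm of her $k_i$ errors. NSP use $\ell=2$ and allow only recommendations to be misreported. Like theirs, our axiom concerns the learned mapping. We return to the subsequent scoring of papers in Section 5.

### 2.3 Panel Aggregation

Write $\operatorname{lmed}$ for the left median of a finite multiset, with $\operatorname{lmed}(\emptyset)=0$. For $t\in[0,1)$, the *margin at $t$* of a multiset is the number of its elements above $t$ minus the number of its other elements. The left median exceeds $t$ exactly when this margin is positive.

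The letters $U$ and $D$ always denote upper sets and lower sets, respectively. Put ${\uparrow}x=\{x':x'\ge x\}$, ${\downarrow}x=\{x':x'\le x\}$ and $[u,v]={\uparrow}u\cap{\downarrow}v$.

We first recall the classical max–min formula for isotonic regression (see Robertson and Wright, 1973), with a proof in the form we need.

**Lemma 1.** *Give each review a real weight, and let $s(A)$ be the total weight in $A$. There is a least upper set $U(s)$ that maximizes $s$. Moreover, $x\in U(s)$ if and only if some $U\ni x$ satisfies $s(U\cap D)>0$ for all $D\ni x$. The pointwise least minimizer of the $L(1,1)$ loss is*
$$f_0(x)=\max_{U\ni x}\ \min_{D\ni x}\ \operatorname{lmed}\{y_{ia}:x_{ia}\in U\cap D\}.\tag{1}$$
*These statements hold for any preorder in place of $\le$.*

*Proof.* The identity $s(U\cap U')+s(U\cup U')=s(U)+s(U')$ shows that maximizers are closed under finite intersections. There are finitely many reviews, so the intersection of all maximizers is a maximizer.

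Suppose $x\in U(s)$ and $D\ni x$. Then $U(s)\setminus D$ is a strictly smaller upper set, so $s(U(s)\cap D)>0$. Suppose instead that $x\notin U(s)$, and let $D$ be the complement of $U(s)$. Then $s(U\cap D)=s(U\cup U(s))-s(U(s))\le0$ for every $U$.

Let $p_t(A)$ and $q_t(A)$ count the reviews in $A$ with recommendation above $t$ and at most $t$, respectively. Then
$$\operatorname{Loss}(f)=\int_0^1\big[p_t(\{f\le t\})+q_t(\{f>t\})\big]\,dt.\tag{2}$$
The integrand is minimized exactly when $\{f>t\}$ maximizes $p_t-q_t$. By the first part, $\{f_0>t\}=U(p_t-q_t)$. So $f_0$ is a minimizer, and every minimizer $f$ has $\{f>t\}\supseteq\{f_0>t\}$ for almost all $t$. ∎

Recommendations are nonnegative, so $f_0$ is also the minimum-norm minimizer used by NSP.

We now define our method. Fix $u\le x\le v$, an upper set $U\ni u$ and a lower set $D\ni v$. Note that $[u,v]\subseteq U\cap D$. The *panel* of $[u,v]$ consists of the reviewers who have at least one review in $[u,v]$. Ballots are cast as follows.

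- A panelist $i$ casts $k_i$ identical ballots. Their value is her largest recommendation in $[u,x]$. If she has no review in $[u,x]$, it is her smallest recommendation in $[u,v]$.
- Every other reviewer casts one ballot for each of her reviews in $U\cap D$. Its value is the recommendation in that review.

Let $B(x;u,v,U,D)$ be the multiset of all ballots. **Panel aggregation** returns
$$\widehat f(x)=\max_{u\le x}\ \min_{v\ge x}\ T_{u,v}(x),\qquad
T_{u,v}(x)=\max_{U\ni u}\ \min_{D\ni v}\ \operatorname{lmed}B(x;u,v,U,D).\tag{3}$$
All extrema are attained, because only finitely many values occur. Writing $M_t$ for the margin of the ballots at $t$, we have
$$\widehat f(x)>t\iff \exists u\le x\ \ \forall v\ge x\ \ \exists U\ni u\ \ \forall D\ni v:\quad M_t(x;u,v,U,D)>0.\tag{4}$$

Two properties follow directly from the definition.

**(P1)** Reviewer $i$ casts at most $k_i$ ballots. They do not depend on the reports of others, and each equals one of her recommendations in $U\cap D$.

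**(P2)** If $i$ reports truthfully and has a review $(x,y)$, then at $x$ she casts exactly $k_i$ ballots of value $y$, for all $u,v,U,D$.

For (P2), note that she is on every panel, and that $y$ is her largest recommendation in $[u,x]$ because $g_i$ is monotonic.

## 3 Main Result

**Theorem 1.** *Panel aggregation always returns a monotonic function, and it has the following properties.*

*(a) It satisfies consensus, efficiency and strategyproofness. On complete and objective profiles, it gives each paper the same value as $L(1,1)$ aggregation.*

*(b) It is $2k$-approximate. For $\alpha<k$, no deterministic strategyproof method is $\alpha$-approximate on all assignments with maximum load $k$. The same is true of randomized methods for $\alpha<(k+1)/2$.*

*(c) In the population model,*
$$\mathbb E\operatorname{Risk}(\widehat f)\le C\left(\frac{\log^4N}{N^{1/d}}+\sqrt{\frac{\log N}{n}}\right),\tag{5}$$
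*where $C$ depends only on $d$ and $\kappa$. The same bound holds for the expected in-sample risk. Conversely, for every assignment, every method, strategyproof or not, has expected risk at least $c\,(N^{-1/d}+n^{-1/2})$ in some instance of the model, where $c>0$ depends only on $d$.*

Part (c) also controls the distance to $f^\star$ when medians are well determined. If $|2\Pr[g(x)>t]-1|\ge\gamma|t-f^\star(x)|$ for all $x$ and $t\in[0,1)$, then identity (11) below gives $e(y,x)\ge\gamma(y-f^\star(x))^2/2$. In that case (5) bounds the mean squared error, up to a factor of $2/\gamma$.

We prove the three parts in order.

### 3.1 Panel Aggregation Satisfies All Three Axioms

**Lemma 2.** *The function (3) is monotonic, and part (a) of Theorem 1 holds.*

*Proof.* *Monotonicity.* For fixed $u,v,U,D$, every ballot is nondecreasing in $x\in[u,v]$. Hence so is $T_{u,v}$. If $u\le x\le x'$, then
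$$\widehat f(x')\ge\min_{v\ge x'}T_{u,v}(x')\ge\min_{v\ge x'}T_{u,v}(x)\ge\min_{v\ge x}T_{u,v}(x).$$
Maximizing over $u\le x$ gives $\widehat f(x')\ge\widehat f(x)$.

*Consensus.* Let $(x,y)$ be a review without conflicts. Its author is on every panel, so the multiset of ballots is never empty. With $u=x$ and $U={\uparrow}x$, all ballots are at least $y$, by (P1). With $v=x$ and $D={\downarrow}x$, all ballots are at most $y$. Thus $\widehat f(x)=y$.

*Efficiency.* On a complete and objective profile all loads are equal. By (P2), $\widehat f(x_a)=\operatorname{lmed}\{y_{1a},\dots,y_{na}\}$. This is the value that NSP obtain for $L(1,1)$ aggregation, and it is monotonic in the sorted recommendations.

*Strategyproofness.* Let $(x,y)$ be a true review of $i$. The ranges of the quantifiers in (4) do not depend on the profile. By (P1), her report affects only her own contribution to $M_t$, which always lies in $[-k_i,k_i]$. By (P2), her truthful contribution is $k_i$ when $t<y$ and $-k_i$ when $t\ge y$. Therefore
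$$\widehat f'(x)>t\ \Rightarrow\ \widehat f(x)>t\quad(t<y),\qquad\quad
\widehat f(x)>t\ \Rightarrow\ \widehat f'(x)>t\quad(t\ge y).$$
If $\widehat f(x)<y$, the first implication at $t=\widehat f(x)$ gives $\widehat f'(x)\le\widehat f(x)$. If $\widehat f(x)>y$, the second implication with $t$ increasing to $\widehat f(x)$ gives $\widehat f'(x)\ge\widehat f(x)$. If $\widehat f(x)=y$, her error is already zero. ∎

The last step is the usual argument for generalized medians (Moulin, 1980). The role of the panels is to make it apply at all of a reviewer's points simultaneously.

### 3.2 The Worst-Case Price of Strategyproofness

#### 3.2.1 Upper bound

The idea is to trap $\widehat f$ between two isotonic quantile regressions.

**Lemma 3.** *On every profile, $\operatorname{Loss}(\widehat f)\le2k\operatorname{Loss}(f)$ for all $f\in\mathcal F$.*

*Proof.* Fix $t\in[0,1)$, and put
$$s^-=p_t-(2k-1)q_t,\qquad s^+=(2k-1)p_t-q_t.$$
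We claim that
$$s^-(U\cap D)\le M_t(x;u,v,U,D)\le s^+(U\cap D).\tag{6}$$
It suffices to check this for one reviewer. Suppose that in $U\cap D$ she has $p$ recommendations above $t$ and $q$ others. If she is not a panelist, she contributes $p-q$, which lies within the bounds. If she is a panelist contributing $+k_i$, then $p\ge1$ by (P1), and so $q\le k-1$. Hence
$$p-(2k-1)q\le k_i\le k\le(2k-1)p-q.$$
A contribution of $-k_i$ is handled symmetrically. This proves (6).

Let $W=\{\widehat f>t\}$ and $U^\pm=U(s^\pm)$. Take $u=x$ in (4), and apply (6) and Lemma 1, to get $U^-\subseteq W$. Taking $v=x$ in the same way gives $W\subseteq U^+$.

Now let $V=\{f>t\}$. Comparing $U^+$ with $U^+\cap V$ gives $s^+(U^+\setminus V)\ge0$. Comparing $U^-$ with $U^-\cup V$ gives $s^-(V\setminus U^-)\le0$. So the number of reviews that $W$ puts on the wrong side of $t$, and $V$ does not, is at most
$$q_t(U^+\setminus V)+p_t(V\setminus U^-)\le(2k-1)\big[p_t(U^+\setminus V)+q_t(V\setminus U^-)\big].$$
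The bracket counts distinct errors of $V$. Thus $W$ makes at most $2k$ times as many errors as $V$. Integrate over $t$ using (2). ∎

#### 3.2.2 Lower bound

The lower bound needs much less than Axiom 3. For randomized methods, losses and errors are taken in expectation.

**Lemma 4.** *Fix $\ell\in[1,\infty]$ and $k\ge2$. Suppose that a method is $\alpha$-approximate on all assignments with maximum load $k$, and that no reviewer can reduce the $L_\ell$ norm of her errors by misreporting her reviews. Then $\alpha\ge(k+1)/2$. If the method is deterministic, then $\alpha\ge k$.*

For $k=1$ both conclusions are trivial.

*Proof.* Let $\mathbf 0$ and $\mathbf 1$ be the all-zero and all-one criteria vectors. For $y\in(0,1]$, define the profile $\Pi_y$ as follows. Reviewer 1 has one review $(\mathbf 1,y)$, and reviewer 2 has one review $(\mathbf 1,0)$. Each also has $k-1$ reviews $(\mathbf 0,0)$. There are $m$ further reviewers, each with the single review $(\mathbf 0,0)$.

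For $j=1,2$, let $\Pi_y^j$ be the profile in which reviewer $j$ instead submits $k$ copies of her review at $\mathbf 1$. All of these profiles arise from monotonic mappings, and all have optimal loss $y$. In each of them, therefore, $\mathbb E\widehat f(\mathbf 0)\le\alpha/m$. So the errors at $\mathbf 0$ add at most $\varepsilon=k\alpha/m$ to the expected error norm of reviewer 1 or 2.

Put $\beta=(\alpha-1)/(k-1)$, and write $\theta=\widehat f(\mathbf 1)$. On $\Pi^1_y$ the loss is at least $k|y-\theta|+\theta\ge(k-1)|y-\theta|+y$, so $\mathbb E|y-\theta|\le\beta y$. On $\Pi^2_y$ we likewise get $\mathbb E\theta\le\beta y$. Neither deviation is profitable, so the value $\theta_y$ returned on $\Pi_y$ satisfies
$$\mathbb E|y-\theta_y|\le\beta y+\varepsilon,\qquad \mathbb E\theta_y\le\beta y+\varepsilon.\tag{7}$$
Add these inequalities at $y=1$ and let $m\to\infty$. This gives $\beta\ge1/2$, which is the first claim.

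Now suppose that the method is deterministic and $\beta<1$. Set $y=\theta_1$. By (7), $y\ge1-\beta-\varepsilon$, which is positive for large $m$. On $\Pi_y$, reviewer 1 can obtain the value $y$ at $\mathbf 1$ by reporting as in $\Pi_1$. Hence $\theta_y\ge y-\varepsilon$. Together with (7), this gives $(1-\beta)(1-\beta-\varepsilon)\le2\varepsilon$, which is false for large $m$. ∎

### 3.3 Learning the Community's Mapping

The factor $k$ disappears when criteria scores are spread out and reviewers are drawn from a population.

**Lemma 5.** *In the population model, the expected risk and the expected in-sample risk of panel aggregation satisfy (5).*

To see why, suppose that a clear majority of the population rates a point $u$, slightly below $x$, above $t$. Choose this $u$ and $U={\uparrow}u$ in (4). By (P1), a member of that majority casts only ballots above $t$. Panels change the number of ballots that she casts, but this number is independent of her mapping. The expected margin is therefore positive.

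The difficulty is that $v$ and $D$ are chosen after the reviews are seen, and $U\cap D$ may be long and thin. We need to bound the fluctuations of the margin *relative to the number of ballots*, uniformly over all lower sets, although each reviewer's ballots are correlated. Appendix A.1 does this with a dyadic decomposition anchored at $u$. The same proof gives (5) for $L(1,1)$ aggregation on true reviews, which answers the statistical question of NSP for their own method in this model.

**Lemma 6.** *Let $\phi$ be the identity, and let the $z_{ia}$ be independent and uniform. For every assignment and every method, there is a distribution of $g$ under which the expected risk is at least $c\,(N^{-1/d}+n^{-1/2})$.*

The proof, in Appendix A.2, combines an antichain construction, as in Han et al. (2019), with a standard two-point argument. Lemmas 2–6 together prove Theorem 1.

## 4 Implementation

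Although (3) ranges over all upper and lower sets, it can be evaluated by linear programming. Fix $u\le x\le v$. Replace the reviews of each panelist $i$ by $k_i$ reviews at $x$ that carry the value of her ballots. Then $T_{u,v}(x)$ is the value at $x$ of the least $L(1,1)$ minimizer among monotonic functions that are *constant on $[u,v]$*.

To verify this, apply Lemma 1 to the preorder
$$w\preceq w'\iff w\le w'\ \text{ or }\ (w\le v\text{ and }u\le w').$$
Its monotonic functions are the members of $\mathcal F$ that are constant on $[u,v]$. Its upper sets containing $x$ are the ordinary upper sets containing $u$. Its lower sets containing $x$ are the ordinary lower sets containing $v$. So (1) becomes the formula for $T_{u,v}(x)$.

The corner $u$ matters only through the set of reviews in ${\uparrow}u$, and there are at most $(N+1)^d$ such sets. The same holds for $v$. Thus $\widehat f(x)$ is obtained from at most $(N+1)^{2d}$ constrained $L(1,1)$ fits, which takes polynomial time for a fixed number of criteria. This enumeration would be too slow for a large conference, and we have not run the method on review data.

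## 5 Discussion

The axioms of NSP can be met on arbitrary assignments with subjective criteria scores, by a method that learns as quickly as any other up to logarithmic factors. The price of strategyproofness is $\Theta(k)$ in the worst case, regardless of the number of reviewers and criteria.

Our incentive guarantee concerns the learned mapping at a reviewer's own true criteria vectors. If the reviewers of each paper agree on its criteria scores and only recommendations can be misreported, it also protects the final scores $\widehat f(x_a)$, under any assignment. In general it does not imply the paper-level axiom of Barceló et al. (2022). For instance, a reviewer who inflates her criteria scores changes the point at which the mapping is later evaluated, and she could do so even if the mapping were fixed in advance. We also make no claim about collusion, or about continuity in the criteria scores.

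Several questions remain. The best deterministic approximation ratio lies between $k$ and $2k$, and the logarithmic factors in (5) may be improvable. Lemma 4 uses misreported criteria scores, so a better ratio might be possible when those scores are verified and reviewers care about one fixed norm. For practice, the most useful next step is a faster way to evaluate (3).

## Appendix A. Proof of Theorem 1(c)

### A.1 Proof of Lemma 5

Put $\lambda=\log N>1$. The positive constants $c$ and $C$ depend only on $d$ and $\kappa$, and may change from line to line. They never depend on the constant $C_0\ge1$, which is chosen sufficiently large in terms of them. We state five claims as they are needed and prove them after the main argument.

A *box* is a product of intervals, and $|Q|$ denotes its volume. For $A\subseteq[0,1]^d$, let $\nu_i(A)$ be the number of points $z_{ia}$ of reviewer $i$ in $A$, and let $\nu(A)=\sum_i\nu_i(A)$.

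A *diagonal* of a grid of boxes is a maximal sequence of boxes whose indices increase by $(1,\dots,1)$ at each step. A grid with $b$ boxes per side has at most $d\,b^{d-1}$ diagonals. Every point of a box is below every point of each later box on its diagonal.

**Claim 1.** *With probability at least $1-1/N$, all boxes $Q\subseteq[0,1]^d$ and all reviewers $i$ satisfy*
$$cN|Q|-C\lambda\le\nu(Q)\le C(N|Q|+\lambda),\qquad \nu_i(Q)\le C(k|Q|+\lambda).\tag{8}$$

Both risks are at most $1$, so failure of (8) contributes at most $1/N$ to their expectations. From now on we condition on points $z_{ia}$ that satisfy (8). Only the mappings $g_i$ remain random.

**A pointwise bound.** Fix $t\in[0,1)$, and define the monotonic function
$$\eta_t(z)=2\Pr[g(\phi(z))>t]-1.$$
Fix $\delta$ with $C_0\sqrt{\lambda/n}\le\delta\le1$, and set
$$\rho=\frac{C_0\lambda^3}{\delta N^{1/d}}.$$
We show that for each $z\in[0,1]^d$,
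$$\begin{aligned}
z-\rho\mathbf 1\in[0,1]^d\ \text{ and }\ \eta_t(z-\rho\mathbf 1)\ge\delta&\ \Longrightarrow\ \Pr[\widehat f(\phi(z))\le t]\le1/N,\\
z+\rho\mathbf 1\in[0,1]^d\ \text{ and }\ \eta_t(z+\rho\mathbf 1)\le-\delta&\ \Longrightarrow\ \Pr[\widehat f(\phi(z))> t]\le1/N.
\end{aligned}\tag{9}$$

Consider the first implication. Put $x=\phi(z)$, $u=\phi(z-\rho\mathbf 1)$ and $U={\uparrow}u$. Let $\sigma_i=1$ if $g_i(u)>t$, and let $\sigma_i=-1$ otherwise. These signs are independent, with a common mean $\eta\ge\delta$. Write $\xi_i=\sigma_i-\eta$.

Given $v\ge x$ and $D\ni v$, let $I$ be the panel of $[u,v]$. Let $K=\sum_{i\in I}k_i$ and $A=\phi^{-1}(U\cap D)$. By (P1), every ballot of reviewer $i$ is at least $g_i(u)$. Consequently,
$$M_t\ge\sum_{i\in I}k_i\sigma_i+\sum_{i\notin I}\nu_i(A)\sigma_i .$$
The total number of ballots is at least $\max\{K,\nu(A)\}$. Writing $E_I(A)=\sum_{i\notin I}\nu_i(A)\xi_i$, we obtain
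$$M_t\ge\frac\delta2K+\frac\delta2\nu(A)-\Big|\sum_{i\in I}k_i\xi_i\Big|-|E_I(A)|.\tag{10}$$

We control the last two terms through a family of boxes that does not depend on $v$ or $D$. The set $O=\phi^{-1}(U)$ is a box. Its $l$th side runs from some $w_l\le z_l-\rho$ to $1$, and $A$ is a lower subset of $O$. Let $J=\lceil\log_2N\rceil$. For a vector $j$ of positive integers, define
$$R_j=\prod_{l=1}^d\Big(w_l+2^{-j_l}(1-w_l),\ \ w_l+2^{1-j_l}(1-w_l)\Big].$$
These boxes are disjoint subsets of $O$. Call $R_j$ a *shell* if $j\in\{1,\dots,J\}^d$. The part of $O$ outside the shells is covered by $d$ boxes of volume at most $1/N$, so it contains at most $C\lambda$ of the points $z_{ia}$. For $0\le s\le J$, halving every side of a shell $s$ times divides it into $2^{sd}$ half-open *cells of level $s$*.

**Claim 2.** *With probability at least $1-1/N$, the following hold for all panels $I$ that arise as $v$ varies, and all cells $Q$ with $N|Q|\ge2^{-d}\lambda$:*
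$$\Big|\sum_{i\in I}k_i\xi_i\Big|\le Ck\sqrt{\lambda|I|},\qquad
|E_I(Q)|\le CN|Q|\sqrt{\lambda/n}+C\lambda\sqrt{N|Q|}.$$

**Claim 3.** *On the event of Claim 2, $K>0$ and $|\sum_{i\in I}k_i\xi_i|\le\delta K/4$ for every $v\ge x$.*

**Claim 4.** *On the event of Claim 2, $|E_I(A)|\le\delta\nu(A)/4$ for every $v\ge x$ and $D\ni v$.*

By (10), these claims give $M_t>0$ for all $v$ and $D$. Then (4) gives $\widehat f(x)>t$, which proves the first implication in (9).

For the second implication, choose $v=\phi(z+\rho\mathbf 1)$ and $D={\downarrow}v$, whatever $u$ and $U$ are. Let $\sigma_i=1$ if $g_i(v)\le t$, and let $\sigma_i=-1$ otherwise. These signs again have mean at least $\delta$. By (P1), every ballot of $i$ is at most $g_i(v)$, so (10) holds with $-M_t$ on the left. Reflecting the cube preserves (8), and the same argument gives $M_t<0$ for all $u$ and $U$. This proves (9).

**From the pointwise bound to the risk.** Write $|g(x)-y|$ as an integral over thresholds, as in (2). Since $f^\star(\phi(z))>t$ exactly when $\eta_t(z)>0$, we get
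$$e(y,\phi(z))=\int_0^1|\eta_t(z)|\cdot\mathbb 1\big[\,\mathbb 1[y>t]\ne\mathbb 1[\eta_t(z)>0]\,\big]\,dt.\tag{11}$$
Let $\pi$ be either Lebesgue measure on the cube or the empirical measure $\nu/N$. These give the risk and the in-sample risk, respectively.

**Claim 5.** *The set of points $z$ with $|\eta_t(z)|\ge\delta$ that satisfy neither hypothesis in (9) has $\pi$-measure at most $C\min\{1,\rho\}$.*

Substitute $|\eta_t(z)|=\int_0^1\mathbb 1[|\eta_t(z)|\ge\delta]\,d\delta$ into (11). Values $\delta<C_0\sqrt{\lambda/n}$ contribute at most $C_0\sqrt{\lambda/n}$. For the other values, apply (9) and Claim 5. The conditional expectation of either risk is then at most
$$C_0\sqrt{\frac\lambda n}+\frac1N+C\int_0^1\min\Big\{1,\frac{C_0\lambda^3}{\delta N^{1/d}}\Big\}\,d\delta
\ \le\ CC_0\left(\sqrt{\frac\lambda n}+\frac{\lambda^4}{N^{1/d}}\right).$$
This proves the lemma. ∎

For $L(1,1)$ aggregation, use (1) in place of (4), take $I=\emptyset$ and $D\ni x$, and omit Claim 3. The rest of the proof is unchanged.

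**Proof of Claim 1.** First consider boxes whose endpoints are multiples of $1/N$. The quantity $\nu(Q)/\kappa$ is a sum of independent $[0,1]$-valued variables, one for each paper. Its mean lies between $N|Q|/\kappa^2$ and $N|Q|$. A reviewer's papers are distinct, so $\nu_i(Q)$ is a sum of independent indicators, with mean at most $\kappa k|Q|$.

By Bernstein's inequality, such a sum with mean $\mu$ lies in $[\mu/2-Cr,\,2\mu+Cr]$ with probability at least $1-2e^{-r}$. There are at most $(N+1)^{2d+1}$ sums to consider. Taking $r$ to be a large multiple of $\lambda$ proves (8) for these boxes.

Almost surely, no coordinate of any $z_{ia}$ is a multiple of $1/N$. Any box lies between two boxes of the above form, the inner one possibly empty, whose volumes differ from its own by at most $2d/N$. So (8) extends to all boxes. ∎

**Proof of Claim 2.** There are at most $(N+1)^d$ panels and at most $J^d2^{Jd+1}$ cells, and none of them depends on the signs. Hoeffding's inequality and a union bound show that, with probability at least $1-1/N$, every sum $\sum_ia_i\xi_i$ in the claim has absolute value at most $C(\lambda\sum_ia_i^2)^{1/2}$. This gives the first bound. For the second, (8) yields
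$$\sum_i\nu_i(Q)^2\le\nu(Q)\max_i\nu_i(Q)\le CN|Q|\,(k|Q|+\lambda).$$
It remains to use $k/N\le\kappa/n$. ∎

**Proof of Claim 3.** The cube $Q_0=[z-\rho\mathbf 1,z]$ is mapped into $[u,v]$ by $\phi$. Since $d\ge2$, we have $N\rho^d\ge C_0^2\lambda^6/\delta^2$. So (8) gives
$$|I|\ge\frac{\nu(Q_0)}{\max_i\nu_i(Q_0)}\ge\frac{cN\rho^d}{k\rho^d+\lambda}\ge c\min\Big\{n,\frac{N\rho^d}{\lambda}\Big\}\ge\frac{cC_0^2\lambda}{\delta^2}.$$
Also $K\ge k|I|/\kappa$. The first bound in Claim 2 is therefore at most $C\delta K/C_0$. ∎

**Proof of Claim 4.** Let $G$ be $N$ times the total volume of the shells that meet $A$. Since $A$ contains $[z-\rho\mathbf 1,z]$,
$$G\ge N\rho^d-d\ge\tfrac12\big(C_0\lambda^3/\delta\big)^d.\tag{12}$$
If $A$ meets $R_j$, then it contains all of $R_{j+\mathbf 1}$, whose volume is $2^{-d}|R_j|$. These boxes are disjoint, so (8) and (12) give
$$\nu(A)\ge cG-C\lambda^{d+1}\ge c'G>0,\tag{13}$$
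where $c'$ depends only on $d$ and $\kappa$.

Fix a shell $R$ that meets $A$, and put $m=N|R|$. We show that
$$|E_I(A\cap R)|\le Cm\sqrt{\lambda/n}+C\lambda^2m^{1-1/d}+C\lambda.\tag{14}$$
If $m\le\lambda$, this follows from (8) and $|\xi_i|\le2$. Otherwise, let $S$ be the least integer with $m2^{-Sd}\le\lambda$. Then $1\le S\le J$ and $2^S\le2m^{1/d}$. Moreover, Claim 2 applies to every cell of $R$ of level at most $S$.

Call a cell *split* if it meets both $A$ and its complement. If a cell meets $A$, then all earlier cells on its diagonal lie inside $A$. So each diagonal has at most one split cell, and $R$ has at most $d\,2^{s(d-1)}$ split cells of level $s$.

Partition $A\cap R$ into the maximal cells of level at most $S$ that are contained in $A$, and a remainder. The remainder lies in the split cells of level $S$. Each of these contains at most $C\lambda$ of the points $z_{ia}$, so the remainder contributes at most $C\lambda m^{1-1/d}$ to $|E_I(A\cap R)|$.

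A maximal cell of positive level has a split parent. Hence there are at most $2d\,2^{s(d-1)}$ maximal cells of level $s$. All maximal cells together have volume at most $|R|$. By Claim 2, they contribute at most
$$Cm\sqrt{\lambda/n}+C\lambda\sqrt m\sum_{s=0}^S2^{s(d/2-1)}\le Cm\sqrt{\lambda/n}+C\lambda^2m^{1-1/d}.$$
This proves (14).

Now sum (14) over the at most $J^d$ shells that meet $A$. Hölder's inequality gives $\sum m^{1-1/d}\le JG^{1-1/d}$. The part of $A$ outside the shells contributes at most $C\lambda$. Therefore
$$\frac{|E_I(A)|}{\delta G}\le C\left(\frac{\sqrt{\lambda/n}}{\delta}+\frac{\lambda^3}{\delta G^{1/d}}+\frac{\lambda^{d+1}}{\delta G}\right)\le\frac C{C_0},$$
by (12) and the lower bound on $\delta$. The claim follows from (13) when $C_0$ is large enough. ∎

**Proof of Claim 5.** We may assume that $\rho<1$. Cover the cube by a grid of half-open cubes of side $\rho$, with at most $2/\rho$ per side. Each has $\pi$-measure at most $C\rho^d$. For the empirical measure, this follows from (8) and $N\rho^d\ge\lambda$.

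The set $H=\{\eta_t\ge\delta\}$ is an upper subset of $[0,1]^d$. On any diagonal, consider the first cube that meets $H$. If $z\in H$ lies at least two cubes further along, then $z-\rho\mathbf 1$ lies between a point of $H$ and $z$. So $z-\rho\mathbf 1\in H$, and the first hypothesis of (9) holds.

The exceptional points of $H$ thus lie in at most two cubes on each of at most $d(2/\rho)^{d-1}$ diagonals. Their measure is at most $C\rho$. The set $\{\eta_t\le-\delta\}$ is treated symmetrically. ∎

### A.2 Proof of Lemma 6

We prove a lower bound for each of the two terms. The larger of the two bounds is at least their average, which gives the lemma.

**The term $N^{-1/d}$.** Partition $[0,1]^d$ into a grid with $b=\lceil(2N)^{1/d}\rceil$ cubes per side. Group the cubes into layers according to the sum of their indices. Some layer has at least $b^{d-1}/d$ cubes.

Assign an independent fair bit to each cube of this layer. Let $h$ equal that bit on the cube, $0$ on all lower layers and $1$ on all higher layers. Points in distinct cubes of one layer are incomparable, so $h$ is monotonic. It extends to $\mathbb R^d$ by coordinatewise projection onto the unit cube. Consider the population in which $g=h$ with certainty. Then $\operatorname{Risk}(f)=\int|f-h|$.

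Each cube contains no review with probability at least $1-N/b^d\ge1/2$. In that case its bit is independent of the profile, and the expected error at each of its points is $1/2$. Averaged over the bits, the expected risk is at least $1/(4db)$. So some choice of bits gives expected risk at least $cN^{-1/d}$.

**The term $n^{-1/2}$.** Put $\delta=1/(4\sqrt n)$. In the populations $\mathbb P_\pm$, let $g$ be identically $1$ with probability $(1\pm\delta)/2$, and identically $0$ otherwise. Write $\bar f=\int_{[0,1]^d}\widehat f$. The risk is $\delta(1-\bar f)$ under $\mathbb P_+$ and $\delta\bar f$ under $\mathbb P_-$.

The Kullback–Leibler divergence between the two distributions of the profile is
$$n\delta\log\frac{1+\delta}{1-\delta}\le4n\delta^2=\frac14.$$
By Pinsker's inequality, their total variation distance is less than $1/2$. The two expected risks therefore sum to at least $\delta/2$, and one of them is at least $1/(16\sqrt n)$. ∎
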